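# A Speed Limit for Outlier Escape in Deep Networks: Coupled Spikes, a Cube-Root Law, and a Subcritical Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly training can push a singular value above the Marchenko–Pastur bulk of a Gaussian weight matrix. We allow any rule that builds its updates from forward and backward passes, provided the total number of passes is sublinear in the width. For each finite schedule of update norms, we find the exact supremum of the top singular value at infinite width. If every update has norm at most $\varepsilon$, the earliest possible outlier in a square layer appears after $(1.25\ldots+o(1))\,\varepsilon^{-1/3}$ steps as $\varepsilon\to0$. Spikes independent of the initialization need $\varepsilon^{-1}$ steps. Plain SGD on a quadratic network, with a designed data stream, attains the bound and its constant. We also give an asymptotically sharp bound on the number of outliers. Finally, we consider infinite-width $\mu$P networks of fixed depth with bounded inputs and tanh-like activations. We prove that their hidden weights have no outlier until the accumulated learning signal exceeds a constant that depends only on the depth.

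## 1 Introduction

In the mean-field/$\mu$P scaling, a wide network learns features by adding a low-rank matrix of order one to each random hidden weight matrix [4, 5]. When the addition is strong enough, a singular value leaves the random bulk. This is a form of the BBP transition [2], and such outliers are widely read as evidence of feature learning.

Lauditi, Pehlevan and Bordelon [1] observed that classical spiked models do not describe this transition, because backpropagation computes the spikes from the same matrix that forms the bulk. Using dynamical mean field theory (DMFT), they derived a determinant equation for the outliers of such coupled spikes. They call the first step at which an outlier exists the **BBP time**. For a given network and dataset, this time is found by solving the DMFT and searching numerically for a root.

**How Early Can an Outlier Escape?** We ask what this theory permits across all networks, datasets and optimizers. Normalize a square layer so that its bulk ends at $2$. A low-rank update independent of the initialization must have norm above $1$ to create an outlier [3]. An update along the top singular vectors creates one at any positive norm. Training lies between these cases, since it learns about the initialization only through its passes. We compute exactly what each pass is worth.

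Our results assume Gaussian initialization and concern the upper edge of the bulk.

- We find the exact envelope of the top singular value over all causal rules with a given schedule of update norms (Result 1). The upper bound is non-asymptotic, and its error vanishes when the number of passes is sublinear in the width.
- At infinite width, we deduce that the minimal BBP time scales as $\varepsilon^{-1/3}$, and that the BBP threshold after $T$ steps scales as $T^{-2}$. With nuclear norm $\varepsilon$ per step, the maximal number of outliers scales as $\varepsilon T^3$. All three constants are sharp (Results 2 and 3).
- We construct a data stream on which SGD with batch size one attains the minimal BBP time to leading order (Result 4).
- For deep $\mu$P networks with bounded inputs and tanh-like activations, we prove that the transition has a subcritical phase, uniformly in the step size (Result 5).

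### 1.1 Related Works

**Outliers During Training.** Spikes created by one or two gradient steps are analyzed in [8, 9]. Dynamical BBP transitions have been computed in linear teacher–student models [6, 7]; the transition time in [6] is inversely proportional to the step size for small steps. These works and [1] each follow a specified training process. We know of no earlier sharp bound over all training rules, nor of a proof that deep nonlinear networks have a subcritical phase uniformly in the step size.

**Matrix–Vector Lower Bounds.** The scale $T^{-2}$ is familiar from the Lanczos method [10]. Lower bounds against adaptive algorithms have been proved by information-theoretic and conditioning arguments [11, 12] and by reduction to block Krylov methods [13, 14]. Lemma 1 combines the idea of that reduction with Gaussian conditioning [15]. The reduction in [13, 14] covers all rotationally invariant symmetric matrices and needs fewer than $\sqrt N$ products. Ours is restricted to Gaussian matrices, but allows $o(N)$ products and counts only alternations between forward and backward passes.

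**Jacobi Operators.** Bidiagonal models of Gaussian matrices are due to [16, 17]. Bloemendal and Virág [18] treat an independent spike as a boundary condition for such a model, and Chizat et al. [19] use a related operator for wide linear networks. Here coupled spikes act as a potential well whose width is the training time. Our outlier count adapts the Bargmann and Birman–Schwinger bounds [20, 21].

**Dynamical Mean Field Theory.** Result 5 uses the infinite-width equations of [5], which are rigorous by [4, 23]. Grönwall bounds on response functions appear for other models in [24].

## 2 Results

We begin with a single random matrix and make no assumption about the network around it.

### 2.1 The Largest Singular Value That Coupled Spikes Can Produce

Let $X\in\mathbb R^{N_1\times N_0}$ have i.i.d. $\mathcal N(0,1/N_1)$ entries. In the notation of [1], $X=W(0)/\sqrt{N_1}$ and $\sigma=1$. The aspect ratio is fixed, and we set
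$$
r=\sqrt{N_0/N_1},\qquad s_+=1+r,\qquad \kappa=\frac{r}{2(1+r)} .
$$
The bulk ends at $s_+$. A square layer has $s_+=2$ and $\kappa=1/4$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_*$ for the nuclear norm.

**Causal Rules.** A *causal rule* with batch size $B$ runs for $T$ steps. In step $t$ it makes $B$ forward queries $\phi\mapsto X\phi$, followed by $B$ backward queries $g\mapsto X^\top g$. Each query is a measurable function of the earlier answers and of randomness independent of $X$. That randomness includes the data and the other layers.

The rule then sets $X_t=X_{t-1}+\Delta_t$, with $X_0=X$. The rows of $\Delta_t$ must lie in the span of the forward queries made so far, and its columns in the span of the backward queries. We put $S=BT$.

This class contains the causal spike ensembles of [1]. It also contains SGD, momentum and orthogonalized updates. Entrywise optimizers are treated below.

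> **Lemma 1: Block Bidiagonal Form of a Causal Rule.** Let $n=N_0+N_1+T$ and
> $$\delta=\frac{2\sqrt{2S}+4\sqrt{\log n}}{\sqrt{N_1}} .$$
> For every causal rule there are random orthogonal decompositions $\mathbb R^{N_0}=\bigoplus_kE_k$ and $\mathbb R^{N_1}=\bigoplus_kF_k$, with projections $P_k$ and $Q_k$, such that:
>
> (a) the forward queries of step $t$ lie in $E_{\le t}$, and the backward queries lie in $F_{\le t}$;
>
> (b) $Q_jXP_k=0$ unless $k\in\{j,j+1\}$;
>
> (c) with probability at least $1-2/n$, all $k$ satisfy $\|Q_kXP_k\|\le1+\delta/2$ and $\|Q_kXP_{k+1}\|\le r+\delta/2$.

The matrix is thus a chain of blocks, and the update at step $t$ reaches only the first $t$ blocks. Define $\mathcal J$ on $\ell^2(\mathbb N)$ by $(\mathcal Jp)_k=p_k+rp_{k+1}$. Let $p_{\le t}$ be $p$ with all entries beyond $t$ set to zero. For a schedule $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)$ of nonnegative numbers, put
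$$
\Lambda(\boldsymbol\varepsilon)=\sup_{\|p\|=\|q\|=1}\Big\{\langle q,\mathcal Jp\rangle+\sum_{t=1}^T\varepsilon_t\|p_{\le t}\|\,\|q_{\le t}\|\Big\}. \tag{1}
$$
With the convention $q_0=0$, define also
$$
\mathcal E_T(p,q)=\frac12\sum_{k=1}^T\big[r(p_k-q_{k-1})^2+(q_k-p_k)^2\big],\qquad
\operatorname{load}(\boldsymbol\varepsilon)=\max_{(p,q)\in\mathbb R^{2T}\setminus\{0\}}\frac{\sum_t\varepsilon_t\|p_{\le t}\|\,\|q_{\le t}\|}{\mathcal E_T(p,q)} .
$$

> **Result 1: Exact Envelope of the Top Singular Value.**
>
> (a) For every causal rule with $\|\Delta_t\|\le\varepsilon_t$ for all $t$, on the event of Lemma 1(c),
> $$\|X_T\|\le\Lambda(\boldsymbol\varepsilon)+\delta .$$
> The $\varepsilon_t$ may be random here.
>
> (b) Fix $\boldsymbol\varepsilon$ and $\zeta>0$. Some causal rule with $B=1$ and rank-one updates of norm $\varepsilon_t$ has $\|X_T\|\ge\Lambda(\boldsymbol\varepsilon)-\zeta$ with probability tending to one as $N_1\to\infty$.
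>
> (c) $\Lambda(\boldsymbol\varepsilon)>s_+$ if and only if $\operatorname{load}(\boldsymbol\varepsilon)>1$.

The proofs are in Appendices A and B. The spike directions in (b) are fixed linear combinations of one seed vector and earlier answers. Hence neither nonlinearity nor any sublinear batch size improves on a linear rule with batch size one. Some restriction on $S$ is necessary, since $N_0$ queries reveal $X$.

For $T=1$ the load is $\varepsilon_1/(\sqrt{1+r}-1)$. Part (c) then reads $(1+\varepsilon_1)^2>1+r$, which is the threshold for spiked covariance matrices [2].

**Entrywise Optimizers.** Drop the condition on rows and columns. Suppose instead that $\Delta_t$ is any function of the information available after step $t$, with $\|\Delta_t\|_F=O(1)$. This holds for Adam and sign descent in $\mu$P, whose updates have entries of size $O(1/N_1)$.

Add the top $m=\lceil\sqrt{N_1}\rceil$ pairs of singular vectors of $\Delta_t$ to the queries of step $t+1$. The rest of $\Delta_t$ has norm at most $\|\Delta_t\|_F/\sqrt m$. For fixed $T$ and $B=o(N_1)$, Result 1 gives $\|X_T\|\le\Lambda(0,\varepsilon_1,\dots,\varepsilon_T)+o(1)$ in probability. These optimizers therefore gain at most one step.

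## 3 The Cube-Root Law

In this section the width tends to infinity first, with $T$ fixed and $B=o(N_1)$. A rule *has an outlier* at step $T$ if $\mathbb P(\|X_T\|>s_++c)\not\to0$ for some $c>0$. In our constructions this probability tends to one.

Let $T_\star(\varepsilon)$ be the first step at which some causal rule with all $\|\Delta_t\|\le\varepsilon$ has an outlier. Let $\theta_\star(T)$ be the infimum of the $\theta$ for which some causal rule with $\|X_T-X\|\le\theta$ has an outlier at step $T$.

> **Result 2: Minimal BBP Time and Minimal BBP Threshold.** Let $j_0=1.866\ldots$ be the first positive zero of the Bessel function $J_{-1/3}$, and let $G=9j_0^2/4=7.837\ldots$ Then
> $$T_\star(\varepsilon)=(1+o(1))\Big(\frac{G\kappa}{\varepsilon}\Big)^{1/3}\quad(\varepsilon\to0),\qquad \theta_\star(T)=(1+o(1))\frac{\pi^2\kappa}{4T^2}\quad(T\to\infty).$$

The exponent comes from two effects. After $T$ steps the update can have norm $\varepsilon T$, while the norm needed for an outlier has fallen to order $T^{-2}$. For independent spikes the required norm stays at $\sqrt r$ [3], so the BBP time is at least $\sqrt r/\varepsilon$.

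Both constants come from the buckling problem for a column. The number $\pi^2/4$ is Euler's critical load for a weight on top, and $G$ is Greenhill's constant for a column under its own weight [22].

**Number of Outliers.** The rank of the update allows up to $S$ outliers, but [1] reports that few appear in practice. Small steps impose a second limit that does not involve the batch size. Define
$$
c_t=\min_{(p,q)\in\mathbb R^{2t}\setminus\{0\}}\frac{2\,\mathcal E_t(p,q)}{\|p\|^2+\|q\|^2}.
$$
We show in Appendix C that $c_t\ge\kappa/t^2$ and $c_t=(1+o(1))\pi^2\kappa/(4t^2)$. The first fact gives a convenient test:
$$
\operatorname{load}(\boldsymbol\varepsilon)\le\sum_t\frac{\varepsilon_t}{c_t}\le\frac1\kappa\sum_tt^2\varepsilon_t. \tag{2}
$$

> **Result 3: Maximal Number of Outliers.** On the event of Lemma 1(c), the number of singular values of $X_T$ above $s_++\delta$ is at most $\sum_t\|\Delta_t\|_*/c_t$. If all $\|\Delta_t\|_*\le\varepsilon$, then as $T\to\infty$ this is at most
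> $$(1+o(1))\,\frac{4\varepsilon T^3}{3\pi^2\kappa}.$$
> Conversely, let $\zeta>0$, and let $T$ and $\varepsilon T^3$ be sufficiently large. Some causal rule with all $\|\Delta_t\|_*\le\varepsilon$, and batch size independent of the width, has at least $(1-\zeta)\,4\varepsilon T^3/(3\pi^2\kappa)$ outliers.

## 4 A Network That Attains the Limit Under SGD

The rule in Result 1(b) was not derived from a loss, so gradient descent might obey a stronger bound. The following example shows that it does not. Take a linear embedding, a hidden layer with quadratic activation, and sum pooling:
$$
f(x)=\tfrac12\|WUx\|^2,\qquad W\in\mathbb R^{N_1\times N_0},\quad U\in\mathbb R^{N_0\times D}.
$$
Initially $W=X$, and $U$ has independent $\mathcal N(0,\sigma_0^2/N_0)$ entries. We use the square loss and learning rate one in both layers. On an example $(x,y)$, with $\phi=Ux$ and residual $\rho=y-f(x)$, SGD performs the simultaneous updates
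$$
W\leftarrow W+\rho\,W\phi\phi^\top,\qquad U\leftarrow U+\rho\,W^\top W\phi\,x^\top. \tag{3}
$$
This is a causal rule with $B=1$.

> **Result 4: SGD Attains the Cube-Root Law.** Fix $\zeta>0$ and let $\varepsilon$ be sufficiently small. There are $D$, $\sigma_0>0$, $c>0$ and a deterministic sequence of at most $(1+\zeta)(G\kappa/\varepsilon)^{1/3}$ examples, none depending on the width, with the following property. With probability tending to one as $N_1\to\infty$, every update of $W$ in (3) has norm at most $\varepsilon$, and the final matrix has $\|W\|\ge s_++c$.

The embedding stores each backpropagated vector in an unused column, and later inputs combine the stored vectors (Appendix D). The construction uses a small $\sigma_0$, and we do not bound its inputs or labels uniformly in $\varepsilon$.

## 5 Deep $\mu$P Networks Have a Subcritical Phase

Result 2 shows that an arbitrarily small weight change can create an outlier if it is spread over enough steps. Small weight changes alone therefore do not keep the BBP time positive in the gradient flow limit. We prove that it does stay positive for a class that includes the $\tanh$ networks of [1] on bounded inputs.

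Consider a network with $L\ge2$ hidden layers of width $N$:
$$
h^1=Ux,\qquad h^{\ell+1}=W^\ell\varphi(h^\ell),\qquad f=\frac{w\cdot\varphi(h^L)}{\gamma N}.
$$
The entries of $U$ and $w$ are initially $\mathcal N(0,1)$, those of $W^\ell$ are $\mathcal N(0,1/N)$, and all are independent. The backward pass is
$$
z^L=w,\qquad g^\ell=\varphi'(h^\ell)\odot z^\ell,\qquad z^\ell=W^{\ell\top}g^{\ell+1}.
$$
For $\Theta=(U,(W^\ell),w)$, SGD in $\mu$P reads
$$
\Theta_t=\Theta_{t-1}+\sum_{\mu=1}^B\frac{\eta\gamma\rho_{t\mu}}{B}\,\Psi(\Theta_{t-1};x_{t\mu}),\qquad
\Psi=\Big(g^1x^\top,\ \big(\tfrac1Ng^{\ell+1}\varphi(h^\ell)^\top\big)_\ell,\ \varphi(h^L)\Big). \tag{4}
$$
Here $\rho_{t\mu}$ is minus the derivative, with respect to $f$, of a continuously differentiable loss.

The data, $T$, $B$ and the input dimension are fixed as $N\to\infty$. The coefficients $\eta\gamma\rho_{t\mu}/B$ then converge to deterministic numbers $a_{t\mu}$ [4]. We call $\tau=\sum_{t,\mu}|a_{t\mu}|$ the *accumulated signal*.

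> **Result 5: No Outliers Below a Constant Accumulated Signal.** Suppose that $\varphi\in C^2$ with $|\varphi|,|\varphi'|,|\varphi''|\le1$, and that all inputs have $\|x\|\le1$.
>
> (a) There is $\tau_0>0$, depending only on $L$, such that $\tau\le\tau_0$ implies $\|W_T^\ell\|\to2$ in probability for every $1\le\ell<L$.
>
> (b) Consider full-batch descent with the square loss on a fixed set of $B$ examples. Suppose that the limiting tangent kernel matrix $K_0$ at initialization satisfies $\|I-\eta K_0/B\|<1$. Then there is $\gamma_c>0$ such that the conclusion of (a) holds for all $0<\gamma<\gamma_c$ and every $T$.

If the loss is 1-Lipschitz, (a) shows that the BBP time exceeds $\tau_0/(\eta\gamma)$. Some bound on $\tau$ is needed. For $\tanh$, one step on a nonzero input with a large enough $\tau$ has norm above $4$, which forces an outlier.

Weyl's inequality gives only $\|W_T^\ell\|\le2+O(\tau)$, and applying (2) to the SGD steps loses a factor $T^2$. In Appendix E we instead recompute the whole trajectory by Picard iteration. Each iteration is a single step of a causal rule with batch size $BT$, and the $k$th iteration changes the weights by $O(\tau2^{-k})$. Since the envelope does not depend on the batch size, (2) bounds the load by $O(\tau)$.

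## 6 Discussion

Coupling between spikes and initialization can shorten the BBP time from order $\varepsilon^{-1}$ to order $\varepsilon^{-1/3}$, and no further. Gradient descent attains this limit, so a stronger bound requires assumptions on the network or the data. Result 5 shows that boundedness and smoothness in a standard $\mu$P network suffice to restore a delay inversely proportional to the learning rate.

**Limitations.** The bounds over all causal rules use Gaussianity: a matrix of random signs can be read from one exact product. We do not treat outliers below the bulk of a rectangular layer. The sharpness statements and Result 5 take the width to infinity at a fixed number of steps. The data in Result 4 are designed for the purpose, and the constant $\tau_0$ is not optimized.

## Appendix A: Block Bidiagonal Form

We prove Lemma 1 by introducing an observer who runs the rule and makes some additional queries.

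**Conditioning.** The observer knows the rule's independent randomness. It keeps subspaces $E\subset\mathbb R^{N_0}$ and $F\subset\mathbb R^{N_1}$, initially zero, with projections $P$ and $Q$, and it has seen $XP$ and $QX$. A *forward move* chooses a unit vector $v\perp E$ as a function of what has been seen, reveals $Xv$, and adds $v$ to $E$. A *backward move* does the same with $X^\top$ and $F$.

Given everything seen, $Q^\perp XP^\perp$ has the law of $Q^\perp X'P^\perp$, where $X'$ is an independent copy of $X$. This follows by induction on the moves. A forward move splits that Gaussian matrix into the vector $Q^\perp Xv$, with conditional law $\mathcal N(0,Q^\perp/N_1)$, and an independent remainder. Backward moves are symmetric.

**Rounds.** Put $F_0=0$. Round $k$ has two halves.

1. The observer makes forward moves, by Gram–Schmidt, until $E$ contains $X^\top F_{k-1}$. If $k\le T$, it then adds the forward queries of step $k$ in order. Let $E_k$ be the span of the new unit vectors.
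2. It makes backward moves until $F$ contains $XE_k$. If $k\le T$, it then adds the backward queries of step $k$ in order. Let $F_k$ be the span of the new unit vectors.

Each vector is known to the observer when it is needed. For $k>T$, if a half would add nothing although its space is not exhausted, we make one move in a measurably chosen new direction. Both spaces are exhausted within $n$ rounds.

Part (a) holds by construction. So do the inclusions $XE_k\subset F_{\le k}$ and $X^\top F_k\subset E_{\le k+1}$, which give (b).

**Block Norms.** During the first $T$ rounds, each block has dimension at most $B$ more than the preceding block. Afterwards the dimension can increase only from $0$ to $1$. Every block therefore has dimension at most $2S$.

In the first half of round $k$, the space $F=F_{<k}$ is fixed. Given the start of the round, the successive vectors $Q^\perp Xv$ are independent $\mathcal N(0,Q^\perp/N_1)$ vectors. Pad them with independent copies to obtain $2S$ columns. The norm of the resulting matrix bounds $\|Q_kXP_k\|$.

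An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$ [25]. With $u=2\sqrt{\log n}$, we get $\|Q_kXP_k\|\le1+\delta/2$ except with probability $n^{-2}$.

In the second half, $E=E_{\le k}$ is fixed. The same argument in $\mathbb R^{N_0}$ gives $\|P_{k+1}X^\top Q_k\|\le r+\delta/2$. A union bound over at most $2n$ halves proves (c). $\square$

## Appendix B: Derivation of the Envelope

**Upper Bound.** For $v\in\mathbb R^{N_0}$ and $u\in\mathbb R^{N_1}$, put $p_k=\|P_kv\|$ and $q_k=\|Q_ku\|$. Lemma 1 gives
$$
u^\top Xv\le\langle q,\mathcal Jp\rangle+\delta\|u\|\|v\|,\qquad u^\top\Delta_tv\le\|\Delta_t\|\,\|p_{\le t}\|\,\|q_{\le t}\|. \tag{5}
$$
Summing these inequalities for unit $u,v$ proves Result 1(a).

**Threshold.** Expanding the squares shows that
$$
\mathcal E_\infty(p,q)=\frac{s_+}2\big(\|p\|^2+\|q\|^2\big)-\langle q,\mathcal Jp\rangle. \tag{6}
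$$
If the load is at most one, the sum in (1) is at most $\mathcal E_T\le\mathcal E_\infty$. Hence $\Lambda\le s_+$.

If the load exceeds one, take a maximizer and extend it by
$$
p_{T+i}=q_{T+i}=q_T(1-i/m)_+,\qquad\text{so that}\qquad \mathcal E_\infty=\mathcal E_T+\frac{rq_T^2}{2m}. \tag{7}
$$
For large $m$, the expression in braces in (1) exceeds $\frac{s_+}2(\|p\|^2+\|q\|^2)\ge s_+\|p\|\|q\|$. It is positively homogeneous in each of $p$ and $q$, so $\Lambda>s_+$. This proves (c).

**A Copy of $\mathcal J$ Inside $X$.** Let $v\sim\mathcal N(0,I/N_0)$ be a seed independent of $X$. Write $e_k$ for the standard basis of $\ell^2$, with $e_0=0$. Then
$$
\mathcal Je_k=e_k+re_{k-1},\qquad \mathcal J^\top e_k=e_k+re_{k+1}.
$$
Every finitely supported sequence equals $\pi(\mathcal J^\top\mathcal J)e_1$ for a unique polynomial $\pi$, and $\mathcal J$ is a bijection on such sequences. We may therefore define linear maps on them by
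$$
\iota_0\big(\pi(\mathcal J^\top\mathcal J)e_1\big)=\pi(X^\top X)v,\qquad \iota_1(\mathcal Jp)=X\iota_0p.
$$
They satisfy $X\iota_0=\iota_1\mathcal J$ and $X^\top\iota_1=\iota_0\mathcal J^\top$.

Bidiagonalizing $X$ from $v$ gives diagonal entries $\chi_{N_1-k+1}/\sqrt{N_1}\to1$ and superdiagonal entries $\chi_{N_0-k}/\sqrt{N_1}\to r$, where $\chi_m$ is a chi variable with $m$ degrees of freedom [16, 17]. Thus $\langle v,\pi(X^\top X)v\rangle\to\langle e_1,\pi(\mathcal J^\top\mathcal J)e_1\rangle$ in probability. In the limit, $\iota_0$ and $\iota_1$ therefore preserve inner products of fixed sequences.

For an independent seed $v'$, we have $\langle v',\pi(X^\top X)v\rangle\to0$. The copies built from different seeds are thus asymptotically orthogonal.

**Attainment.** Choose finitely supported unit sequences $p,q$ whose value in (1) exceeds $\Lambda-\zeta$. By taking absolute values and perturbing, we may assume $p_k,q_k>0$ for $k\le T$. At step $t$, use
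$$
\phi_t=\iota_0p_{\le t},\qquad g_t=\iota_1q_{\le t},\qquad \Delta_t=\varepsilon_t\frac{g_t\phi_t^\top}{\|g_t\|\|\phi_t\|}.
$$
This rule is causal. The vector $\iota_0e_1=v$ is known at the start. The answers to $\phi_1,\dots,\phi_t$ determine $\iota_1e_1,\dots,\iota_1e_t$ through a triangular linear system. The answers to $g_1,\dots,g_t$ likewise determine $\iota_0e_{t+1}$.

Finally, $\langle\iota_1q,X_T\iota_0p\rangle$ converges to the value of $(p,q)$ in (1), and both test vectors have norm tending to one. This proves (b). $\square$

## Appendix C: Continuum Limit and Outlier Count

### C.1 From the chain to an interval

Let $\mathcal H$ be the set of $\psi\in H^1[0,1]$ with $\psi(0)=0$ and $\int\psi'^2=1$. Sample $\psi\in\mathcal H$ by
$$
p_k=\psi\Big(\frac{k-r/(1+r)}T\Big),\qquad q_k=\psi\Big(\frac kT\Big),\qquad 1\le k\le T. \tag{8}
$$
The gaps between nodes alternate between $1/((1+r)T)$ and $r/((1+r)T)$. Cauchy–Schwarz on each gap gives $\mathcal E_T(p,q)\le\kappa/T$, with equality when $\psi$ is linear between nodes. Up to scale, every nonzero $(p,q)$ is the sample of such a piecewise linear $\psi$.

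Each $\psi\in\mathcal H$ satisfies $|\psi|\le1$ and $|\psi(s)-\psi(s')|\le|s-s'|^{1/2}$. Therefore
$$
\Big|\frac{\|p_{\le t}\|^2}T-\int_0^{t/T}\psi^2\Big|\le\frac2{\sqrt T}. \tag{9}
$$
The same bound holds for $\|q_{\le t}\|^2$, and hence for the geometric and arithmetic means of the two. With $V(s)=T^2\sum_{t\ge sT}\varepsilon_t$, we conclude that
$$
\Big|\kappa\operatorname{load}(\boldsymbol\varepsilon)-\sup_{\psi\in\mathcal H}\int_0^1V\psi^2\Big|\le\frac{2V(0)}{\sqrt T}. \tag{10}
$$

We have $\sup_{\mathcal H}\int\psi^2=4/\pi^2$, attained by a multiple of $\sin(\pi s/2)$. The argument with the arithmetic mean thus gives $\kappa/c_T=T^2(4/\pi^2+O(T^{-1/2}))$. The bound $|\psi|\le1$ gives $\kappa/c_T\le T^2$.

### C.2 Proof of Result 2

A rule can defer all its updates to step $T$ without changing its queries. The constraint $\|X_T-X\|\le\theta$ therefore corresponds to the schedule $(0,\dots,0,\theta)$. For this schedule $V=\theta T^2$, so (10) and Result 1 give the formula for $\theta_\star$.

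For the constant schedule, $V(s)=\varepsilon T^3(1-s+O(1/T))$. Let $\psi_G\in\mathcal H$ be the positive multiple of
$$
\sqrt{1-s}\;J_{-1/3}\big(j_0(1-s)^{3/2}\big).
$$
This function is a power series in $(1-s)^3$, so it is smooth. It is positive on $(0,1]$ and solves
$$
-\psi''=G(1-s)\psi,\qquad \psi(0)=\psi'(1)=0.
$$
A positive eigenfunction of this Sturm–Liouville problem is the principal one. Hence $\sup_{\mathcal H}\int(1-s)\psi^2=1/G$, and (10) gives
$$
\operatorname{load}(\varepsilon,\dots,\varepsilon)=\frac{\varepsilon T^3}{G\kappa}\big(1+O(T^{-1/2})\big).
$$
By Result 1, $T_\star(\varepsilon)$ is the first $T$ at which this exceeds one. $\square$

### C.3 Proof of Result 3

**Upper Bound.** Let $H=\begin{pmatrix}0&X^\top\\X&0\end{pmatrix}$, and let $\Pi_t$ project onto $E_{\le t}\oplus F_{\le t}$. Equations (5) and (6) and the definition of $c_t$ give
$$
(s_++\delta)I-H\succeq c_t\Pi_t .
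$$
For $z>s_++\delta$, the matrix $\Gamma=(zI-H)^{-1}$ is therefore positive definite, and $\|\Pi_t\Gamma\Pi_t\|=\|\Gamma^{1/2}\Pi_t\Gamma^{1/2}\|\le1/c_t$.

Form the same symmetric block matrix from $\Delta_t$, and let $Y_t$ be its positive part. Then $Y_t=\Pi_tY_t\Pi_t$ and $\operatorname{tr}Y_t=\|\Delta_t\|_*$.

If $X_T$ has $m$ singular values above $z$, the form $\sum_tY_t-\Gamma^{-1}$ is positive definite on a subspace of dimension $m$. The positive semidefinite matrix $\Gamma^{1/2}(\sum_tY_t)\Gamma^{1/2}$ then has $m$ eigenvalues above one. Thus
$$
m\le\sum_t\operatorname{tr}(Y_t\,\Pi_t\Gamma\Pi_t)\le\sum_t\frac{\|\Delta_t\|_*}{c_t}.
$$
Let $z\downarrow s_++\delta$. The asymptotic form follows from that of $c_t$.

**Lower Bound.** Fix a large integer $m$, and consider the windows $(iT/m,(i+1)T/m]$ for $1\le i<m$. Postponing part of a schedule cannot decrease (1). By C.2, for large $T$, every schedule supported in window $i$ with total
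$$
\theta_i=\Big(1+\frac1m\Big)\frac{\pi^2\kappa m^2}{4i^2T^2}
$$
has $\Lambda>s_+$. The per-step budgets in that window can be divided among $\lfloor\varepsilon(T/m-1)/\theta_i\rfloor$ such schedules.

For each schedule, run the rule of Appendix B with its own independent seed, and add the updates. Each step has nuclear norm at most $\varepsilon$. The test vectors are asymptotically orthonormal, and the compression of $X_T$ to them converges to a diagonal matrix with entries above $s_+$. Each schedule thus contributes an outlier. Their number is at least
$$
\big(1-O(1/m)-O(m/T)\big)\frac{4\varepsilon T^3}{3\pi^2\kappa}-m .
$$
Choose $m$ large in terms of $\zeta$, and then take $T$ and $\varepsilon T^3$ large. $\square$

## Appendix D: The SGD Construction

Put $\varepsilon'=\varepsilon/(1+\zeta)$, $T=\lceil(1+2\zeta/3)(G\kappa/\varepsilon)^{1/3}\rceil$ and $D=T+1$. As $\varepsilon\to0$, $\varepsilon'T^3$ tends to a limit strictly above $G\kappa$. We use $T+1$ examples. Let $b_1,\dots,b_D$ be the standard basis of $\mathbb R^D$.

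**Limiting System.** Run (3) on $D$ copies of $\ell^2$. Start with $W=\mathcal J$ on each copy, and let $Ub_i$ be $\sigma_0e_1$ in copy $i$.

For fixed data, the finite-width run converges to this system. To see this, use the columns of $U/\sigma_0$ as the seeds in Appendix B. By induction on the steps, $W-X$ and $U$ have finite expansions in the images of basis vectors under $\iota_0$ and $\iota_1$. The coefficients are polynomials in the inner products of those images, and these inner products converge. Update norms and matrix elements between fixed test vectors therefore converge in probability.

The limiting system is deterministic. We may thus prescribe its residuals, and define each label as the output plus the prescribed residual.

**Preliminary Step.** Use the input $b_1$ with residual $1/\sigma_0$. The update of $W$ has norm $\sigma_0$. As $\sigma_0\to0$, the resulting state converges to
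$$
W=\mathcal J,\qquad U=\mathcal J^\top e_1b_1^\top .
$$
We design the remaining $T$ steps from this state. They involve only the first copy of $\ell^2$.

**Main Steps.** Let $(p,q)$ be the sample (8) of $\psi_G$. Extend it by (7), with $m$ so large that $\mathcal E_\infty\le\kappa/T+T^{-2}$. Put $\mathcal K_t=\operatorname{span}(\mathcal J^\top e_1,\dots,\mathcal J^\top e_t)$ and $\mathcal K_0=0$. Before main step $t$, we maintain two properties:

- $U$ has range $\mathcal K_t$, and $Ub_i=0$ for $i>t$.
- $W=\mathcal J(I+A)$, where the row and column spaces of $A$ lie in $\mathcal K_{t-1}$.

Let $\phi_t=\mathcal J^\top q_{\le t}\in\mathcal K_t$. Since $\mathcal J\mathcal J^\top e_k=re_{k-1}+(1+r^2)e_k+re_{k+1}$, the second property gives
$$
W^\top W\phi_t\in rq_t\,\mathcal J^\top e_{t+1}+\mathcal K_t. \tag{11}
$$
As $q_t>0$, this vector lies outside $\mathcal K_t$. In particular $W\phi_t\ne0$.

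Choose $x'\in\operatorname{span}(b_1,\dots,b_t)$ with $Ux'=\phi_t$. Use the input $x'+b_{t+1}$ and the residual $\rho=\varepsilon'/(\|W\phi_t\|\|\phi_t\|)$.

The update $\Delta_t$ of $W$ then has norm $\varepsilon'$, and $W(I+\rho\phi_t\phi_t^\top)$ has the second property at time $t+1$. Column $t+1$ of $U$ becomes $\rho W^\top W\phi_t$, and the earlier columns change by multiples of that vector. By (11), the new range of $U$ is $\mathcal K_{t+1}$.

**The Outlier.** The function $\psi_G$ is Lipschitz, and $\|W-\mathcal J\|\le\varepsilon T=O(T^{-2})$ throughout. Hence each of the vectors
$$
\phi_t/s_+,\qquad W\phi_t/s_+^2,\qquad p_{\le t+1},\qquad q_{\le t+1}
$$
is within $O(1)$ of $q_{\le t}$ in $\ell^2$, uniformly in $t\le T$. The first two vanish beyond coordinate $t+1$. It follows that both $\langle p,\phi_t\rangle/\|\phi_t\|$ and $\langle q,W\phi_t\rangle/\|W\phi_t\|$ equal $\|q_{\le t}\|+O(1)$. Thus
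$$
\langle q,\Delta_tp\rangle=\varepsilon'\big(\|q_{\le t}\|^2+O(\sqrt T)\big).
$$
Sum over $t$, and use (6), (9) and $\int(1-s)\psi_G^2=1/G$. For small $\varepsilon$, the final operator satisfies
$$
\langle q,Wp\rangle-\frac{s_+}2\big(\|p\|^2+\|q\|^2\big)\ge\frac1T\Big(\frac{\varepsilon'T^3}G-\kappa-o(1)\Big)>0 .
$$

Now fix $\varepsilon$ and keep these inputs and residuals. The trajectory depends continuously on the state after the preliminary step. For small enough $\sigma_0>0$, all updates therefore have norm strictly below $\varepsilon$, and the last inequality remains strict. Define the labels from this run. Convergence of the finite-width system proves Result 4. $\square$

## Appendix E: Nonlinear Networks

Constants $C,C_0,C_1$ depend only on $L$. For $v\in\mathbb R^N$, write $|v|_N=\|v\|/\sqrt N$. Terms $o(1)$ tend to zero in probability as $N\to\infty$.

### E.1 Tails of the backward fields

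Write $i=(t,\mu)$. We use $j\prec i$ if $j$ belongs to an earlier step, and $j\preceq i$ if it belongs to an earlier step or the same one.

We use the following form of the tensor program master theorem [4, 23], written as in [5]. Averages over neurons of pseudo-Lipschitz functions of $(h_i^\ell,z_i^\ell)_i$ converge almost surely to expectations under the scalar process
$$
\begin{aligned}
h_i^\ell&=u_i^\ell+\sum_{j\prec i}\big(R^{\varphi,\ell-1}_{ij}+a_jC^{\varphi,\ell-1}_{ij}\big)g_j^\ell,\qquad g_i^\ell=\varphi'(h_i^\ell)z_i^\ell,\\
z_i^\ell&=v_i^\ell+\sum_{j\preceq i}R^{g,\ell+1}_{ij}\varphi(h_j^\ell)+\sum_{j\prec i}a_jC^{g,\ell+1}_{ij}\varphi(h_j^\ell).
\end{aligned}\tag{12}
$$
Here $u^\ell$ and $v^\ell$ are independent centered Gaussian vectors with covariances $C^{\varphi,\ell-1}$ and $C^{g,\ell+1}$. The correlations and responses are
$$
C^{\varphi,\ell}_{ij}=\mathbb E\,\varphi(h^\ell_i)\varphi(h^\ell_j),\quad C^{g,\ell}_{ij}=\mathbb E\,g^\ell_ig^\ell_j,\quad
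R^{\varphi,\ell}_{ij}=\mathbb E\frac{\partial\varphi(h_i^\ell)}{\partial v_j^\ell},\quad R^{g,\ell}_{ij}=\mathbb E\frac{\partial g_i^\ell}{\partial u_j^\ell}.
$$
At the boundaries, $C^{\varphi,0}_{ij}=x_i\cdot x_j$, $C^{g,L+1}_{ij}=1$ and $R^{\varphi,0}=R^{g,L+1}=0$.

Put $A_0=0$, $A_\ell=2(A_{\ell-1}+1)$ and $M_\ell=10^{L+1-\ell}$. We claim that, for $\tau$ small in terms of $L$,
$$
|R^{\varphi,\ell}_{ij}|\le A_\ell|a_j|,\qquad \sum_j|R^{g,\ell}_{ij}|\le M_\ell,\qquad C^{g,\ell}_{ii}\le M_\ell^2. \tag{13}
$$
We induct on the steps. Within a step, we prove the first bound for increasing $\ell$, and then the other two for decreasing $\ell$. In this order, every coefficient used below has already been bounded.

Fix $\ell$, drop it from the notation, and put $A=A_{\ell-1}+1$ and $M=M_{\ell+1}$. If $\tau M\le1$, the coefficients in the equation for $z_i$ have absolute sum at most $2M$. Hence
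$$
|z_i|\le|v_i|+2M,\qquad \operatorname{Var}v_i\le M^2. \tag{14}
$$
This gives the third bound in (13).

Differentiate (12) in a deterministic direction $(\dot u,\dot v)$, and let $H_i=\max_{j\preceq i}|\dot h_j|$. Then
$$
|\dot g_j|\le(|v_j|+4M)H_j+|\dot v_j|,\qquad H_i\le\|\dot u\|_\infty+A\sum_{j\prec i}|a_j||\dot g_j| .
$$
The discrete Grönwall inequality yields
$$
H_i\le\Xi_i\Big(\|\dot u\|_\infty+A\sum_j|a_j||\dot v_j|\Big),\qquad \Xi_i=\exp\Big(A\sum_{j\prec i}|a_j|(|v_j|+4M)\Big).
$$
By Jensen's inequality, $\mathbb E\,\Xi_i^2\le\mathbb E\,e^{2AM\tau(|Z|+4)}$ for a standard normal $Z$. This is at most $4$ for small $\tau$.

Taking $\dot u=0$ and $\dot v$ equal to the $j$th basis vector gives $|R^\varphi_{ij}|\le2A|a_j|$. Taking $\dot v=0$ and $\dot u_j=\operatorname{sign}R^g_{ij}$ gives, by Cauchy–Schwarz,
$$
\sum_j|R^g_{ij}|=\mathbb E\,\dot g_i\le5M\cdot2 .
$$
This closes the induction.

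By (14), the fields $z_i^\ell$ have Gaussian tails with constants that depend only on $L$. For a cutoff $\lambda\ge1$, use the test function $4(|z|-\lambda/2)_+^2\ge z^2\mathbf 1_{|z|>\lambda}$. Along the finite-width SGD trajectory, we obtain
$$
\big|z_i^\ell\,\mathbf 1_{|z_i^\ell|>\lambda}\big|_N\le Ce^{-\lambda}+o(1). \tag{15}
$$

### E.2 Stability of the gradient

Put $\|\Theta\|=\max\{\|U\|/\sqrt N,\ \max_\ell\|W^\ell\|,\ |w|_N\}$. With probability tending to one, $\|\Theta_0\|\le3$. On the ball $\|\Theta-\Theta_0\|\le1$ we then have $\|\Psi\|\le C_0:=4^L$.

Let $\Theta$ and $\tilde\Theta$ lie in this ball, at distance $d$. The forward recursion gives $|\tilde h^\ell-h^\ell|_N\le Cd$. For the backward recursion, split the coordinates at $|z^\ell|=\lambda$ to get
$$
|\tilde g^\ell-g^\ell|_N\le|\tilde z^\ell-z^\ell|_N+\lambda|\tilde h^\ell-h^\ell|_N+2\big|z^\ell\mathbf 1_{|z^\ell|>\lambda}\big|_N .
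$$
Also $|\tilde z^\ell-z^\ell|_N\le4|\tilde g^{\ell+1}-g^{\ell+1}|_N+Cd$ for $\ell<L$, and $|\tilde z^L-z^L|_N\le d$. Induction down the layers gives
$$
\|\Psi(\tilde\Theta;x)-\Psi(\Theta;x)\|\le C\Big(\lambda d+\sum_\ell\big|z^\ell\mathbf 1_{|z^\ell|>\lambda}\big|_N\Big). \tag{16}
$$
Only the tails at $\Theta$ enter this bound.

### E.3 Picard iteration as a causal rule

Define $\Theta^{(0)}_t=\Theta_0$ and
$$
\Theta_t^{(k)}=\Theta_0+\sum_{s\le t}\sum_\mu a_{s\mu}\Psi\big(\Theta^{(k-1)}_{s-1};x_{s\mu}\big).
$$
If $C_0\tau\le1/2$, these iterates and the SGD trajectory stay in the ball with probability tending to one.

Let $d_k(t)=\|\Theta_t^{(k)}-\Theta_t\|$ and $\bar a_s=\sum_\mu|a_{s\mu}|$. Then $d_0\le C_0\tau+o(1)$. By (15), (16) and the convergence of the coefficients in (4),
$$
d_k(t)\le C_1\sum_{s\le t}\bar a_s\big(\lambda\,d_{k-1}(s-1)+e^{-\lambda}\big)+o(1).
$$
Iterate with $\lambda$ fixed, using $\sum_{s_1<\dots<s_m}\bar a_{s_1}\cdots\bar a_{s_m}\le\tau^m/m!$. This gives
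$$
d_k(T)\le C_0\tau\frac{(C_1\lambda\tau)^k}{k!}+C_1\tau\,e^{-\lambda+C_1\lambda\tau}+o(1).
$$
For $k\ge1$ take $\lambda=k$, and require $C_1\tau\le1/6$. Both $e/6$ and $e^{-5/6}$ are below $1/2$. Hence, for every fixed $k\ge0$,
$$
d_k(T)\le(C_0+C_1)\,\tau\,2^{-k}+o(1). \tag{17}
$$

Fix a layer and put $X=W_0^\ell$. The other initial weights are independent of $X$, and the $a_{s\mu}$ are deterministic. Given $\Theta^{(k-1)}-\Theta_0$, we can compute $\Theta^{(k)}-\Theta_0$ by running all $BT$ forward passes and then all $BT$ backward passes. Each pass makes one query to $X$ or $X^\top$.

The iteration is therefore a causal rule with batch size $BT$ and updates
$$
\Delta_k=W_T^{\ell,(k)}-W_T^{\ell,(k-1)}.
$$
Their rows and columns lie in the spans of the queries from iterations $k-1$ and $k$. By (17), $\|\Delta_k\|\le\varepsilon_k+o(1)$ with $\varepsilon_k=3(C_0+C_1)\tau2^{-k}$.

Stop after $K$ iterations. By (2), with $\kappa=1/4$ and $\sum_kk^22^{-k}=6$, the load is at most $72(C_0+C_1)\tau$. This is at most one for $\tau\le\tau_0(L)$. Since $\Lambda$ is continuous, Result 1 gives $\|W_T^{\ell,(K)}\|\le2+o(1)$. Hence
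$$
\|W_T^\ell\|\le2+(C_0+C_1)\tau2^{-K}+o(1)
$$
for every $K$. The matching lower bound follows from the Marchenko–Pastur law, because $W_T^\ell-X$ has bounded rank. This proves Result 5(a). $\square$

### E.4 A positive critical richness

The vector $\Psi$ is the gradient of $\gamma f$ for the inner product
$$
\langle\Theta,\tilde\Theta\rangle=\tfrac1N\operatorname{tr}U^\top\tilde U+\sum_\ell\operatorname{tr}W^{\ell\top}\tilde W^\ell+\tfrac1Nw\cdot\tilde w .
$$
The matrix $K_0$ is the limiting Gram matrix of the $\Psi(\Theta_0;x_\mu)$. Write $\|I-\eta K_0/B\|=1-2\omega$, with $\omega>0$. Let $\rho_t$ be the vector of residuals used at step $t$.

Suppose that the signal accumulated through step $t$ is at most $\tau_1\le\min(\tau_0,1)$. Integrating the gradient along the segment from $\Theta_{t-1}$ to $\Theta_t$ gives $\rho_{t+1}=(I-\eta\tilde K/B)\rho_t$. Each entry $\tilde K_{\mu\nu}$ is an average of inner products $\langle\Psi(\Theta;x_\mu),\Psi(\Theta_{t-1};x_\nu)\rangle$, at points within $C_0\tau_1+o(1)$ of $\Theta_0$.

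The blocks of $\Psi$ have rank at most one, so $|\langle\Psi,\Theta\rangle|\le(L+1)\|\Psi\|\|\Theta\|$. Apply (15) and (16) at $\Theta_0$ with $\lambda=\tau_1^{-1/2}$. The entries of $\tilde K-K_0$ are then at most $C\sqrt{\tau_1}+o(1)$ in absolute value. Choose $\tau_1$, independently of $\gamma$, so that the limiting residuals obey $\|\rho_{t+1}\|\le(1-\omega)\|\rho_t\|$.

The initial residual $\rho_1$ converges to the label vector $y$. By induction, the signal accumulated through step $t+1$ is at most $\eta\gamma\|y\|/\omega$. For small $\gamma$ this is at most $\tau_1$, so the induction starts and never stops. Part (a) now applies for every $T$, which proves Result 5(b). $\square$
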